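\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mv}{\mathrm{MV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rmin}{\underline{\varrho}}
\newcommand{\rmax}{\bar{\varrho}}
\newcommand{\step}[2]{\medskip\noindent\textbf{\textit{Step #1:}} \textit{#2}}

\title{Risk-averse Heteroscedastic Bayesian Optimization\\ with an Unknown Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk-averse user of Bayesian optimization experiences the variance of all outcomes received, including the part caused by moving between inputs. Existing worst-case guarantees either leave this part out or rely on knowing the horizon $T$. We show that without this knowledge the regret is \emph{nearly linear}, and we find its exact asymptotics. In the heteroscedastic kernel model, the best bound that one algorithm can guarantee at all horizons is
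\[
\Big(\frac{\Phi^*}{2}+o(1)\Big)\,\frac{T}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots},
\]
where $\Phi^*$ is an explicit area determined by the model class. The rate is the same for two arms, for Mat\'ern kernels and for the squared exponential kernel, although a known horizon permits regret $T^{1-\Omega(1)}$ in each case. We also show that time-uniform high-probability bounds are impossible in these models. Finally, we characterize the Lipschitz risk criteria that suffer from this obstruction. They include the conditional value-at-risk.
\end{abstract}

\section{Introduction}

Many black-box systems are tuned while they are in use. Makarova et al.\ \cite{rahbo} give the example of a free-electron laser that is retuned during user experiments. Both the level and the stability of the output matter, and the noise depends on the input. Their algorithm RAHBO therefore maximizes $f(x)-\alpha\rho^2(x)$, where the mean $f$ and the noise variance $\rho^2$ are unknown functions in reproducing kernel Hilbert spaces (RKHSs). Its regret bound holds at all times simultaneously, so the user may stop at any time.

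This bound charges every query for its own noise. Outcomes also fluctuate because the algorithm moves between inputs with different means. The original mean-variance bandit objective of Sani et al.\ \cite{sani} counts both effects, since it scores the empirical mean and variance of the outcomes received. Its worst-case guarantees are obtained by exploring and then committing, with the split tuned to the horizon. In risk-neutral problems such tuning is easily removed by the doubling trick. One would therefore expect an algorithm that controls the realized variance, as in \cite{sani}, at every horizon, as in \cite{rahbo}.

We show that no such algorithm has regret $O(T^{1-c})$ for any $c>0$. Heteroscedastic noise allows a high-mean noisy input to be almost tied with a low-mean quiet one. A learner who settled on the wrong input must eventually move. At any horizon shortly after the move, the outcomes form two clusters of comparable size, and the regret is linear. The best remedy is to move extremely rarely and at random times.

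\paragraph{Related work.}
Regret analysis for Bayesian optimization (BO) in an RKHS was developed in \cite{srinivas}. The risk-averse heteroscedastic model is due to \cite{rahbo}, and \cite{che} extends its guarantee to adaptive numbers of repetitions. Both bound a sum of per-query losses.

For the realized objective with finitely many arms, Sani et al.\ \cite{sani} obtain regret of order $T^{2/3}$ with a known horizon. They also observe that their optimistic algorithm has linear regret at a tie. Vakili and Zhao \cite{vz} give an $\Omega(T^{2/3})$ lower bound, which to our knowledge is also the best previous lower bound for an unknown horizon. Gap-dependent results appear in \cite{vz,zhu}, and \cite{cassel} treats general criteria of the empirical distribution. Linear lower bounds are known for adversarial rewards \cite{evendar} and for a different objective that penalizes the variance of each decision across runs \cite{vbz}.

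An unknown horizon usually costs a constant factor in the minimax regret \cite{besson,luo}. It can cost more when the best arm itself depends on the horizon \cite{amichay}. In our problem the environment is stationary and the comparator is fixed. Products of iterated logarithms are familiar from universal codes and unbounded search \cite{elias,bentley}. Shifting a schedule by a random phase is a standard device for online algorithms \cite{kao}, and so is following the center of nested convex sets \cite{chasing}. We use both.

\paragraph{Contributions.}
We determine the horizon-free minimax regret, including its leading constant (Theorem~\ref{thm:main}). For universal kernels the constant is positive exactly when the model allows heteroscedastic noise (Corollary~\ref{cor:universal}). Whenever it is positive, the best regret exponent at confidence $1-\delta$ is $1-\Theta(\delta\ln(1/\delta))$, and no sublinear bound holds uniformly in time with probability above $1/2$ (Theorem~\ref{thm:conf}). Concave objectives have a second rate, again with an exact constant (Theorem~\ref{thm:connected}). For finitely many arms, a Lipschitz criterion admits horizon-free regret $T^{1-\Omega(1)}$ if and only if it is quasi-concave under mixing (Theorem~\ref{thm:general}).

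\section{Problem setting}

Let $\X\subset\R^d$ be compact, possibly finite. An instance is a pair $\theta=(f,\rho^2)$ of functions on $\X$. In round $t$ the learner picks $x_t\in\X$ and observes $y_t=f(x_t)+\xi_t$. Given the past, the law of $\xi_t$ depends only on $x_t$. It has mean zero and variance $\rho^2(x_t)$, and it is $\rmax$-sub-Gaussian. Each repeated evaluation counts as a round. Algorithms may randomize. An algorithm is \emph{horizon-free} if it is not given $T$.

\medskip\noindent\textbf{Optimization objective.}
For a known $\alpha>0$ let $\mv(x)=f(x)-\alpha\rho^2(x)$. Write $x^*$ for a maximizer and $r(x)=\mv(x^*)-\mv(x)$. The set of \emph{optimal levels} is
\[
\mathcal L(\theta)=\{f(x):r(x)=0\},\qquad \lambda_-=\min\mathcal L(\theta),\qquad\lambda_+=\max\mathcal L(\theta).
\]

\noindent\textbf{Performance metrics.}
The per-query regret of \cite{rahbo} is $R_T=\sum_{t\le T}r(x_t)$. We study the \emph{realized regret} of \cite{sani}, in cumulative form:
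\begin{equation}
\hat R_T=T\,\mv(x^*)-\sum_{t=1}^T\big[y_t-\alpha(y_t-\bar y_T)^2\big],\qquad \bar y_T=\frac1T\sum_{t=1}^Ty_t .
\end{equation}

\noindent\textbf{Regularity assumptions.}
The instance belongs to a known class $\Theta$. The upper bounds need only the first of the following assumptions.

\begin{assumption}\label{asm:holder}
$\Theta$ is closed under uniform limits. Its members satisfy $|f|\le\mathcal B_f$ and $0<\rmin\le\rho\le\rmax$. The functions $f$ and $\rho^2$ are H\"older continuous with a common exponent $h$ and a common constant.
\end{assumption}

\begin{assumption}\label{asm:shrink}
There is a constant $v_0$ such that $(sf,\;s'\rho^2+(1-s')v_0)\in\Theta$ for all $(f,\rho^2)\in\Theta$ and $s,s'\in[0,1]$.
\end{assumption}

The main example is the class of \cite{rahbo}, for kernels $\kappa,\kappa^{var}\le1$:
\[
\Theta_{\rm RKHS}=\{(f,\rho^2):\ \|f\|_\kappa\le\mathcal B_f,\ \|\rho^2\|_{\kappa^{var}}\le\mathcal B_{var},\ \rmin\le\rho\le\rmax\}.
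\]
It satisfies Assumption~\ref{asm:holder} for H\"older continuous kernels, including linear, Mat\'ern and squared exponential kernels. It satisfies Assumption~\ref{asm:shrink} as soon as it admits one constant variance function. (A squared exponential $\kappa^{var}$ needs an added constant term for this.)

Suprema over $\theta$ include all admissible noise laws. Constants $C$ and terms $o(1)$ may depend on $(\X,\Theta,\alpha)$, but not on the instance.

\section{Algorithms}

Section~\ref{sec:est} removes the noise from the realized regret and fixes an estimator. Section~\ref{sec:known} treats a \emph{known} horizon, and Section~\ref{sec:unknown} an \emph{unknown} one. All proofs are in the appendix.

\subsection{Realized regret under heteroscedastic noise}\label{sec:est}

Define the running mean, the dispersion of the means, and the noise-free realized regret by
\[
m_T=\frac1T\sum_{t\le T}f(x_t),\qquad D_T=\sum_{t\le T}(f(x_t)-m_T)^2,\qquad \bar R_T=R_T+\alpha D_T .
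\]

\begin{lemma}\label{lem:noise}
For every algorithm, $\E(\hat R_T-\bar R_T)^4\le CT^2$. Moreover, with $m_0=0$,
\begin{equation}\label{eq:et}
\bar R_T=\sum_{t\le T}e_t,\qquad e_t=r(x_t)+\alpha\big(1-\tfrac1t\big)\big(f(x_t)-m_{t-1}\big)^2\ge0 .
\end{equation}
\end{lemma}

We estimate $f$ and $\rho^2$ from sample means and variances of repeated evaluations, as in \cite{rahbo}. Any polynomial rate of estimation gives the same leading term, so a grid suffices.

\begin{lemma}\label{lem:est}
Let $a=1/(7+2d/h)$ and $\epsilon_t=t^{-a}$. There is a fixed sequence of queries for the square rounds $1,4,9,\dots$ with the following property. The square rounds up to time $t$ determine an estimate $\hat\theta_t\in\Theta$, with mean $\hat f_t$ and objective $\widehat\mv_t$, such that the event
\[
\mathcal E_t=\big\{\|\hat f_u-f\|_\infty\le\epsilon_u\ \text{ and }\ \|\widehat\mv_u-\mv\|_\infty\le\epsilon_u\ \text{ for all }u\ge t\big\}
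\]
has probability at least $1-C/t$.
\end{lemma}

Real time subscripts are rounded down. The \emph{plausible set} is $A_t=\{x:\widehat\mv_t(x)\ge\max\widehat\mv_t-3\epsilon_t\}$. Let $z_t^-$ and $z_t^+$ minimize and maximize $\hat f_t$ on $A_t$. On $\mathcal E_t$ we have
\begin{equation}\label{eq:plausible}
\{r\le\epsilon_u\}\subset A_u\subset\{r\le5\epsilon_u\}\qquad\text{for all }u\ge t .
\end{equation}

\noindent\textbf{Failure of per-query guarantees.}
Suppose two maximizers have means that differ by $G$. A learner who uses them in proportions $p$ and $1-p$ has $R_T=0$ and $\bar R_T=\alpha p(1-p)G^2T$. A bound on $R_T$ therefore does not control the realized regret.

\subsection{Warm up: Known horizon}\label{sec:known}

Given $T$, the learner can follow the explore-then-commit scheme of \cite{sani}. It makes the first $\lfloor\sqrt T\rfloor$ queries of Lemma~\ref{lem:est} immediately, and then plays one maximizer of $\widehat\mv_T$.

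\begin{prop}\label{prop:known}
Under Assumption~\ref{asm:holder}, this algorithm has $\sup_\theta\E\hat R_T\le CT^{1-a}$.
\end{prop}

\subsection{Rarely switching BO for an unknown horizon}\label{sec:unknown}

For $u\ge1$ put $\ell(u)=\max\{1,\ln u\}$ and
\[
\Lambda(u)=\ell(u)\,\ell(\ell(u))\,\ell(\ell(\ell(u)))\cdots,\qquad S(u)=\int_1^u\frac{dv}{v\Lambda(v)} .
\]
Only finitely many factors differ from one. The key property is $S(e^u)=S(u)+1$.

Informally, $\Lambda$ arises as follows. An advantage of order $1/n$ cannot be detected in $n$ rounds. A learner whose average regret is well below $1/\ln T$ must nevertheless act on it by round $e^n$. Thus the learner may have to move in every window $[n,e^n]$, and a move adds a constant to $\sum_T\bar R_T/T^2$. Spreading this amount over the window gives regret proportional to $T/\Lambda(T)$. The next definition measures the amount.

\begin{definition}
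Let $\Omega(\theta)$ be the set of pairs $(m,m')$ with $\lambda_-\le m<m'\le\lambda_+$ such that
\begin{equation}\label{eq:chord}
\alpha\,(f(x)-m)(m'-f(x))\le r(x)\qquad\text{for all }x\in\X .
\end{equation}
The \emph{barrier} of $\theta$ is $\Phi(\theta)=\alpha\cdot\mathrm{Area}(\Omega(\theta))$, and $\Phi^*=\sup_{\theta\in\Theta}\Phi(\theta)$.
\end{definition}

The barrier is positive exactly when $\mathcal L(\theta)$ is not an interval (Lemma~\ref{lem:area}). For two tied arms whose means differ by $G$, it equals $\alpha G^2/2$. Good inputs with intermediate means lower it, because the learner can pass through them.

\medskip\noindent\textbf{Routes.}
A \emph{route} from $z$ to $z'$ with duration $H\ge 0$ is a step function $\pi:\R\to\X$ with $\pi(s)=z$ for $s\le0$ and $\pi(s)=z'$ for $s>H$. The variable $s$ is logarithmic time. The \emph{size} of $\pi$ is the larger of $H$ and its number of jumps. Its running mean $m_\pi(s)=\int_{-\infty}^se^{s'-s}f(\pi(s'))\,ds'$ solves $m_\pi'=f(\pi)-m_\pi$. In analogy with \eqref{eq:et}, set
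\[
\cost_\theta(\pi)=\int_0^Hr(\pi(s))\,ds+\alpha\int_0^\infty\big(f(\pi(s))-m_\pi(s)\big)^2ds .
\]

\noindent\textbf{RSBO algorithm.}
Algorithm~\ref{alg} reconsiders its input once per unit of the clock $\omega(t)=S(t^b)$, where $b=a/4$. The random phase $\zeta$ produces the rate. The coins, routes and delays serve only to obtain the optimal constant.

\begin{algorithm}[t]
\caption{Rarely Switching Bayesian Optimization (RSBO)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Class $\Theta$, coefficient $\alpha$, any $z_0\in\X$
\STATE Reserve all square rounds for the queries of Lemma~\ref{lem:est}
\STATE Draw $\zeta$ uniformly from $[0,1)$, and define $\tau_j$ by $\omega(\tau_j)=j+\zeta$ for $j\ge1$
\STATE Play $z_0$ in the non-square rounds $t\le\tau_1$
\FOR{$j=1,2,\dots$}
\STATE Choose $z_j\in\{z_{\tau_j}^-,z_{\tau_j}^+\}$ by a fair coin
\STATE Among routes from $z_{j-1}$ to $z_j$ of size at most $\sqrt j$, let $\pi_j$ minimize $\cost_{\hat\theta_{\tau_j}}$ up to $1/j$
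\STATE Draw a delay $W_j$ uniformly from $[0,j]$
\STATE Play $\pi_j(\ln(t/\tau_j)-W_j)$ in the non-square rounds $t\in(\tau_j,\tau_{j+1}]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:holder} and~\ref{asm:shrink} hold.
\begin{itemize}
\item[(a)] RSBO satisfies $\sup_\theta\E\hat R_T\le(\Phi^*/2+o(1))\,T/\Lambda(T)$.
\item[(b)] Let $0<c<\Phi^*/2$ and let $n$ be large enough. For every horizon-free algorithm there are a horizon $T\in[n,e^n]$ and an instance with Gaussian noise such that $\E\hat R_T>c\,T/\Lambda(T)$. This holds even if $\rho^2$ is revealed to the learner.
\end{itemize}
Consequently,
\[
\inf_{\text{\rm horizon-free algorithms}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)}{T}\,\sup_{\theta\in\Theta}\E\hat R_T=\frac{\Phi^*}{2}.
\]
\end{theorem}

For example, take two arms with means in $[0,1]$ and variances in $[\rmin^2,\rmax^2]$, where $\alpha(\rmax^2-\rmin^2)\ge1$. The horizon-free minimax regret is $(\alpha/4+o(1))\,T/\Lambda(T)$. Hence the $T^{2/3}$ rate of \cite{sani,vz} has no horizon-free version. The same obstruction is present for every universal kernel, meaning one whose RKHS is dense in $C(\X)$. Mat\'ern and squared exponential kernels are universal.

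\begin{corollary}\label{cor:universal}
Let $\Theta_{\rm RKHS}$ satisfy Assumptions~\ref{asm:holder} and~\ref{asm:shrink}, and let $\kappa$ be universal. Then $\Phi^*>0$ if and only if the class admits a non-constant variance function.
\end{corollary}

The guarantee of \cite{rahbo} holds with high probability, so we consider this form as well. Let $\nu(\delta)$ be the supremum of the numbers $\nu$ for which some horizon-free algorithm has $\sup_\theta\PP(\hat R_T>T^{1-\nu})\le\delta$ at all large $T$.

\begin{theorem}\label{thm:conf}
Let Assumptions~\ref{asm:holder} and~\ref{asm:shrink} hold, and let $\Phi^*>0$.
\begin{itemize}
\item[(a)] For every horizon-free algorithm and every function $g(T)=o(T)$,
\[\inf_\theta\PP\big(\hat R_T\le g(T)\ \text{for all }T\ge1\big)\le\tfrac12 .\]
\item[(b)] As $\delta\to0$, we have $(1-o(1))\,\delta\ln\frac1\delta\le\nu(\delta)\le(2+o(1))\,\delta\ln\frac1\delta$.
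\end{itemize}
\end{theorem}

The confidence level thus enters the \emph{exponent} of $T$. In the per-query bound it enters only through $\ln(1/\delta)$.

\section{Other models and criteria}

\noindent\textbf{Concave objectives.}
Suppose that $\X$ is convex and $\mv$ is concave, as happens with linear kernels for both $f$ and $\rho^2$. Then $\Phi^*=0$, because the learner can drift between levels continuously. Ties can still occur. On $\X=[0,1]$, take $f(x)=\alpha x$ and $\rho^2(x)=1+x$. The rate then improves by exactly one more factor $\Lambda$.

\begin{theorem}\label{thm:connected}
Let Assumptions~\ref{asm:holder} and~\ref{asm:shrink} hold. Suppose that $\{r\le\epsilon\}$ is connected for all $\theta\in\Theta$ and $\epsilon\ge0$, and let $G=\sup_\theta(\lambda_+-\lambda_-)$. Then
\[
\inf_{\text{\rm horizon-free algorithms}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)^2}{T}\,\sup_{\theta\in\Theta}\E\hat R_T=\frac{\alpha G^2}{4}.
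\]
\end{theorem}

\noindent\textbf{Homoscedastic noise and portfolios.}
In two cases per-query guarantees do carry over. The second includes the Markowitz model, in which the standard deviation is convex.

\begin{prop}\label{prop:free}
Let Assumption~\ref{asm:holder} hold. Suppose that $\rho$ is constant, or that $\X$ is convex, $f$ is concave and $\rho$ is convex. Then $\bar R_T\le CR_T$ for every sequence of queries.
\end{prop}

\noindent\textbf{Other risk criteria.}
Consider $K\ge2$ arms with arbitrary laws $P_1,\dots,P_K$ on $[0,1]$. Let $U$ be a functional of such laws that is Lipschitz in the Kolmogorov distance. The regret against the best arm is
\[
R_T^U=T\big(\max_kU(P_k)-U(\hat P_T)\big),
\]
where $\hat P_T$ is the empirical law of $y_1,\dots,y_T$. Call $U$ \emph{quasi-concave} if $U((1-p)P+pQ)\ge\min\{U(P),U(Q)\}$ for all $P,Q$ and $p\in[0,1]$.

\begin{theorem}\label{thm:general}
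If $U$ is quasi-concave, some horizon-free algorithm has $\sup\E R^U_T=O(T^{4/5}\sqrt{\ln T})$. Otherwise
\[
0<\inf_{\text{\rm horizon-free algorithms}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)}{T}\,\sup_{P_1,\dots,P_K}\E R^U_T<\infty .
\]
\end{theorem}

The mean, expectiles and the entropic risk are quasi-concave. Mean-variance is not. Neither is the lower conditional value-at-risk at any level $\beta\in(0,1)$. It gives the value $1/2$ both to the point mass at $1/2$ and to the Bernoulli law with mean $1-\beta/2$. Mixing a little of the second law into the first lowers the value.

\section{Conclusion}

When risk is measured on the outcomes actually received, knowledge of the horizon separates regret $T^{1-\Omega(1)}$ from regret of order $T/\Lambda(T)$. For universal kernels, smoothness and dimension affect only the constant and the lower-order terms. Our results are minimax and asymptotic. The hard instance depends on the horizon, the $o(1)$ terms decay slowly, and we make no claim that RSBO is computationally efficient. A factor of two remains open in Theorem~\ref{thm:conf}(b).

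\begin{thebibliography}{99}\small
\bibitem{amichay} O.~Amichay and Y.~Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.
\bibitem{bentley} J.~L. Bentley and A.~C. Yao. An almost optimal algorithm for unbounded searching. \emph{Information Processing Letters}, 1976.
\bibitem{besson} L.~Besson and E.~Kaufmann. What doubling tricks can and can't do for multi-armed bandits. arXiv:1803.06971, 2018.
\bibitem{chasing} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. \emph{SODA}, 2020.
\bibitem{cassel} A.~Cassel, S.~Mannor, and A.~Zeevi. A general framework for bandit problems beyond cumulative objectives. arXiv:1806.01380, 2018.
\bibitem{che} M.~Che, T.-Y. Tseng, T.~Eimer, M.~Lindauer, and A.~von Rohr. Efficient heteroscedastic Bayesian optimization for risk-aware AutoRL. arXiv:2607.26680, 2026.
\bibitem{elias} P.~Elias. Universal codeword sets and representations of the integers. \emph{IEEE Transactions on Information Theory}, 1975.
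\bibitem{evendar} E.~Even-Dar, M.~Kearns, and J.~Wortman. Risk-sensitive online learning. \emph{ALT}, 2006.
\bibitem{kao} M.-Y. Kao, J.~H. Reif, and S.~R. Tate. Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. \emph{Information and Computation}, 1996.
\bibitem{luo} H.~Luo and R.~E. Schapire. Towards minimax online learning with unknown time horizon. \emph{ICML}, 2014.
\bibitem{rahbo} A.~Makarova, I.~Usmanova, I.~Bogunovic, and A.~Krause. Risk-averse heteroscedastic Bayesian optimization. \emph{NeurIPS}, 2021.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 1990.
\bibitem{sani} A.~Sani, A.~Lazaric, and R.~Munos. Risk-aversion in multi-armed bandits. \emph{NeurIPS}, 2012.
\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. \emph{ICML}, 2010.
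\bibitem{vbz} S.~Vakili, A.~Boukouvalas, and Q.~Zhao. Decision variance in online learning. arXiv:1807.09089, 2018.
\bibitem{vz} S.~Vakili and Q.~Zhao. Risk-averse multi-armed bandit problems under mean-variance measure. \emph{IEEE Journal of Selected Topics in Signal Processing}, 2016.
\bibitem{welford} B.~P. Welford. Note on a method for calculating corrected sums of squares and products. \emph{Technometrics}, 1962.
\bibitem{zhu} Q.~Zhu and V.~Y.~F. Tan. Thompson sampling algorithms for mean-variance bandits. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

Throughout, $\Theta$ is compact in the uniform norm by the Arzel\`a--Ascoli theorem, and $|m_t-m_{t-1}|\le2\mathcal B_f/t$.

\subsection{Details on the clock}

\begin{lemma}\label{lem:clock}
(i) For $u\ge1$, $\Lambda(e^u)=u\Lambda(u)$ and $S(e^u)=S(u)+1$.
(ii) For $e\le u\le u'$, $1\le\Lambda(u')/\Lambda(u)\le(\ln u'/\ln u)^3$.
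(iii) As $t\to\infty$,
\[
\Lambda(t)\le\ln t\,(\ln\ln t)^3,\qquad \omega'(t)\sim\frac1{t\Lambda(t)},\qquad\omega(t)=o(\ln\ln t),\qquad\sum_{s\le t}\frac1{\Lambda(s)}\sim\frac t{\Lambda(t)} .
\]
\end{lemma}

\begin{proof}
The first identity in (i) is immediate. It shows that $S(e^u)-S(u)$ has derivative zero, and $S(e)-S(1)=1$.

For (ii), let $\ell_1,\dots,\ell_k$ be the factors of $\Lambda(u)$ that exceed one. All but the last exceed $e$. The derivative of $\ln\Lambda$ with respect to $\ln\ln u$ is therefore $1+\sum_{i=2}^k(\ell_2\cdots\ell_i)^{-1}\in[1,3]$. Integrating gives the claim.

For (iii), apply (ii) to $\Lambda(t)=\ln t\,\Lambda(\ln t)$ and to $\omega'(t)=1/(t\ln t\,\Lambda(b\ln t))$. The third claim follows from (i) and $S(u)\le\ln u$. For the last, discard the terms with $s\le t/\ln^2t$ and apply (ii) to the rest.
\end{proof}

For large $t$ put $t^-=(b\ln t)^{1/b}$. Then
\begin{equation}\label{eq:lag}
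\omega(t^-)=\omega(t)-1,\qquad \epsilon_{t^-}+\PP(\mathcal E_{t^-}^c)\le C(\ln t)^{-4}.
\end{equation}
In particular $\tau_{j-1}=\tau_j^-$. Let $J=\max\{j:\tau_j<t\}$. Since $\omega(\tau_J)$ is uniform on $[\omega(t)-1,\omega(t))$,
\begin{equation}\label{eq:density}
\tau_J\text{ has density }\omega'\text{ on }[t^-,t),\qquad \omega(t)-2<J<\omega(t).
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:est} and Proposition~\ref{prop:known}}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $Z=\sum_{t\le T}\xi_t$. Expanding the squares gives
\[
\hat R_T-\bar R_T=-(1+2\alpha m_T)Z+2\alpha\sum_tf(x_t)\xi_t+\alpha\sum_t\big(\xi_t^2-\rho^2(x_t)\big)-\alpha Z^2/T .
\]
The two sums and $Z$ are martingales whose increments have bounded eighth moments. By Burkholder's inequality their $L^8$ norms are at most $C\sqrt T$, which proves the moment bound. Equation~\eqref{eq:et} follows from Welford's identity $D_t-D_{t-1}=(1-1/t)(f(x_t)-m_{t-1})^2$ \cite{welford}.
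\end{proof}

We use the moment bound in the form
\begin{equation}\label{eq:noise}
\E|\hat R_T-\bar R_T|\le C\sqrt T,\qquad\PP\big(|\hat R_T-\bar R_T|\ge T^{0.9}\big)\le CT^{-1.6}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
The queries come in blocks. Block $k$ evaluates every point of a $2^{-k/h}$-net of $\X$ exactly $8^k$ times. The net has at most $C2^{kd/h}$ points. By Bernstein's inequality, all sample means and variances of the block are within $C2^{-k}$ of the truth, except with probability $C2^{kd/h}\exp(-2^k/C)$.

Let $\hat\theta_t\in\Theta$ minimize the largest discrepancy from these statistics in the last complete block. It is arbitrary before the first block ends. If the statistics are accurate, then $\hat\theta_t$ is within $C2^{-k}$ of $\theta$ on the net, and hence on $\X$ by Assumption~\ref{asm:holder}. By time $t$ there have been $\lfloor\sqrt t\rfloor$ queries, so $2^k\ge t^{1/(6+2d/h)}/C$. A union bound over this block and all later ones proves the claim for large $t$. For bounded $t$, enlarge $C$.
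\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
For any $z\in\X$ we have $D_T\le\sum_t(f(x_t)-f(z))^2$. Therefore
\begin{equation}\label{eq:commit}
\bar R_T\le T\,r(z)+C\,\#\{t\le T:x_t\ne z\}.
\end{equation}
The committed point has $\E\,r(z)\le2\epsilon_T+C/T$. Now apply \eqref{eq:noise}.
\end{proof}

\subsection{The barrier as the cost of moving}

Fix $\theta$. For $m<\lambda_+$, the cheapest cost per unit increase of the running mean is
\[
\psi_+(m)=\inf_{x:f(x)>m}\frac{r(x)+\alpha(f(x)-m)^2}{f(x)-m}\in[0,\alpha(\lambda_+-m)].
\]
For $m>\lambda_-$, define $\psi_-(m)$ in the same way, using $f(x)<m$ and the denominator $m-f(x)$. Observe that
\begin{equation}\label{eq:mono}
\alpha m+\psi_+(m)=\inf_{x:f(x)>m}\Big[\alpha f(x)+\frac{r(x)}{f(x)-m}\Big]\quad\text{is nondecreasing in }m .
\end{equation}

\begin{lemma}\label{lem:area}
For optimal levels $\lambda\le\lambda'$,
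\[
\int_\lambda^{\lambda'}\psi_+=\int_\lambda^{\lambda'}\psi_-=\alpha\cdot\mathrm{Area}\big(\Omega(\theta)\cap[\lambda,\lambda']^2\big).
\]
In particular $\int_{\lambda_-}^{\lambda_+}\psi_\pm=\Phi(\theta)$. Moreover, $\Phi(\theta)>0$ if and only if $\mathcal L(\theta)$ is not an interval.
\end{lemma}

\begin{proof}
Fix $m\in(\lambda,\lambda')$ and let $m'>m$. Condition \eqref{eq:chord} holds trivially at points with $f(x)\le m$. At the other points, taken together, it says that $\alpha(m'-m)\le\psi_+(m)$. A maximizer of level $\lambda'$ shows that this forces $m'\le\lambda'$. Thus the section of $\Omega(\theta)\cap[\lambda,\lambda']^2$ at $m$ has length $\psi_+(m)/\alpha$. By symmetry, its section at a fixed second coordinate $m'$ has length $\psi_-(m')/\alpha$. Fubini's theorem gives both identities.

If $\mathcal L(\theta)$ is an interval, every pair encloses an optimal level and violates \eqref{eq:chord}. Otherwise some nondegenerate closed interval $I\subset(\lambda_-,\lambda_+)$ misses $\mathcal L(\theta)$. By compactness, $r$ is bounded away from zero on $f^{-1}(I)$. All sufficiently close pairs in $I$ then satisfy \eqref{eq:chord}.
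\end{proof}

\begin{lemma}\label{lem:route}
For every $\eta>0$ there are $\epsilon>0$ and $k<\infty$ with the following property. Let $\theta\in\Theta$, and let $z^-,z,z^+\in\{r\le\epsilon\}$ satisfy $f(z^-)-\epsilon\le f(z)\le f(z^+)+\epsilon$. Then there are routes $\pi^\pm$ from $z^\pm$ to $z$, of size at most $k$, with
\[
\cost_\theta(\pi^-)+\cost_\theta(\pi^+)\le\Phi^*+\eta .
\]
\end{lemma}

\begin{proof}
We first treat exact maximizers of one instance, and then use compactness.

\step{1}{Exact maximizers.}
Let $\epsilon=0$, $\lambda=f(z^-)$ and $\lambda'=f(z)$. If $\lambda=\lambda'$, a direct jump costs nothing. Otherwise take a dense sequence $w_1=z,w_2,\dots$ in $\X$. For $m\le\lambda'-1/k$, define $\psi_k(m)$ like $\psi_+(m)$, but use only the points $w_i$ with $i\le k$ and $f(w_i)\ge m+1/k$. Then $\psi_k\le\alpha(\lambda'-\lambda)$ on $[\lambda,\lambda'-1/k]$, and $\psi_k\downarrow\psi_+$ pointwise on $[\lambda,\lambda')$.

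We are comparing finitely many rational functions of $m$. The minimizing point can therefore be chosen piecewise constant in $m$, with finitely many pieces. Let the route play this point while its running mean increases from $\lambda$ to $\lambda'-1/k$, and then play $z$. During the first part the speed $f(\pi)-m_\pi$ is at least $1/k$, so the size is finite. Changing variables from $s$ to $m$ shows that the cost is
\[
\int_\lambda^{\lambda'-1/k}\psi_k+\frac\alpha{2k^2}\ \longrightarrow\ \int_\lambda^{\lambda'}\psi_+ .
\]
In the same way, routes from $z^+$ approach the cost $\int_{\lambda'}^{f(z^+)}\psi_-$. By Lemma~\ref{lem:area}, the two limits sum to at most $\Phi(\theta)$.

\step{2}{Uniformity.}
Suppose the claim fails for some $\eta$. Take counterexamples $(\theta_n,z_n^-,z_n,z_n^+)$ for $\epsilon=1/n$ and $k=n$. A subsequence converges to a configuration as in Step~1. Choose routes for the limit with total cost at most $\Phi^*+\eta/2$, and replace their initial and final points by $z_n^\pm$ and $z_n$. The sizes stay bounded. The costs under $\theta_n$ converge, because the integrands converge uniformly on $[0,H]$ and the remaining integral equals $\alpha(f(z)-m_\pi(H))^2/2$. This is a contradiction.
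\end{proof}

The same decomposition of the cost gives
\begin{equation}\label{eq:costlip}
\cost_\theta(\pi)\le C(1+H),\qquad|\cost_\theta(\pi)-\cost_{\theta'}(\pi)|\le C(1+H)\|\theta-\theta'\|_\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix a large non-square round $t$ and let $J$ be as in \eqref{eq:density}. We show that
\begin{equation}\label{eq:goal}
\E e_t\le(\Phi^*/2+o(1))/\Lambda(t).
\end{equation}
This suffices by Lemma~\ref{lem:clock}(iii) and \eqref{eq:noise}, since the square rounds contribute at most $C\sqrt T$. Step~1 bounds the cost of the current route, Step~2 relates $e_t$ to that route, and Step~3 averages over its starting time.

\step{1}{The expected cost of $\pi_J$.}
Condition on $\zeta$. The observations in square rounds are independent of $\zeta$, the coins and the delays. Let $\tau=\tau_{J-1}$. On $\mathcal E_\tau$ we have $r(z_J)\le5\epsilon_{\tau_J}\le\epsilon_\tau$, so $z_J\in A_\tau$ by \eqref{eq:plausible}. Thus $(z_\tau^-,z_J,z_\tau^+)$ satisfies the hypothesis of Lemma~\ref{lem:route} with tolerance $5\epsilon_\tau$.

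Given these observations and $z_J$, the point $z_{J-1}$ equals each of $z_\tau^\pm$ with probability $1/2$. Also $J\to\infty$ uniformly in $\zeta$, and $\tau_j\ge e^{j/b}$. By \eqref{eq:costlip}, the use of $\hat\theta_{\tau_J}$ in place of $\theta$ and the failure of $\mathcal E_\tau$ add at most $C\sqrt J(\epsilon_\tau+1/\tau)=o(1)$. Hence
\begin{equation}\label{eq:avgcost}
\E[\cost_\theta(\pi_J)\mid\zeta]\le\Phi^*/2+o(1).
\end{equation}

\step{2}{From the route to $e_t$.}
Write $\pi=\pi_J$, $v=\ln(t/\tau_J)$ and $s=v-W_J$. The previous route ends before round $\tau_{J-1}e^{2J}\le t^-e^{2\omega(t)}\le\sqrt t$. Every non-square round $t'\in(\sqrt t,t]$ therefore plays $\pi(\ln(t'/\tau_J)-W_J)$. Since $\pi$ has at most $\sqrt J$ jumps, $|m_{t-1}-m_\pi(s)|\le C/\sqrt t$. Define
\[
q(s)=r(\pi(s))\mathbf 1\{0<s\le H\}+\alpha\big(f(\pi(s))-m_\pi(s)\big)^2 .
\]
Then $\int_\R q=\cost_\theta(\pi)$, and $q(s)\le Ce^{-2(s-\sqrt J)}$ for $s>\sqrt J$. Moreover,
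\[
e_t\le q(s)+r(z_J)+r(z_{J-1})\mathbf 1\{v\le J\}+C/\sqrt t .
\]
We have $\tau_J\ge t^-$. If $v\le J$, then $\tau_J\ge\sqrt t$ and so $\tau_{J-1}\ge(\sqrt t)^-$. By \eqref{eq:plausible} and \eqref{eq:lag}, the last three terms have expectation at most $C(\ln t)^{-4}=o(1/\Lambda(t))$.

\step{3}{Averaging over the delay and the phase.}
Let $n_t=\omega(t)+\sqrt{\omega(t)}$. Then $n_t\ge J+\sqrt J$, $J\sim n_t$ and $n_t=o(\ln\ln t)$. The delay $W_J$ is independent of $\pi$ and has density $1/J$. By \eqref{eq:avgcost} and the tail bound on $q$,
\[
\E[q(s)\mid\zeta]\le\begin{cases}(\Phi^*/2+o(1))/n_t,&v\le n_t,\\ Ce^{-2(v-n_t)}/n_t,&v>n_t.\end{cases}
\]
By \eqref{eq:density} and Lemma~\ref{lem:clock}, the density of $v$ is $(1+o(1))/\Lambda(t)$ uniformly on $(0,3\ln\ln t]$. Integrating over $v\le n_t$, over $n_t<v\le3\ln\ln t$, and over the remaining range gives
\[
\E q(s)\le\frac{\Phi^*/2+o(1)}{\Lambda(t)}+\frac C{n_t\Lambda(t)}+C(\ln t)^{-5}.
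\]
This proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

Fix $\theta=(f,\rho^2)$ with $\Phi(\theta)>2c$. Quantities without a superscript, such as $r$, $m_t$, $e_t$ and $\bar R_T$, are computed from the queries using this $\theta$. Step~1 breaks the tie in two ways. Steps~2 and~3 bound $\sum_te_t/t$ from above and below, and Step~4 compares the bounds.

\step{1}{Two nearby instances.}
For $\Delta\in(0,1/2)$, let $\theta^+$ and $\theta^-$ have Gaussian noise with the common variance $(1-\Delta)\rho^2+\Delta v_0$. Their means are $f$ and $(1-2\Delta)f$, respectively. Both lie in $\Theta$, and
\[
\mv^\pm=(1-\Delta)\mv\pm\Delta f-\alpha\Delta v_0 .
\]
Comparing $x$ with a maximizer of $\mv$ of level $\lambda_+$ gives $r^+(x)\ge\Delta(\lambda_+-f(x))$. Likewise $r^-(x)\ge\Delta(f(x)-\lambda_-)$. Hence every sequence of queries satisfies
\begin{equation}\label{eq:pair}
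\bar R_T^+\ge\Delta T(\lambda_+-m_T)_+,\qquad\bar R_T^-\ge\Delta T(m_T-\lambda_-)_+,\qquad|\bar R_T^\pm-\bar R_T|\le C\Delta T .
\end{equation}
The Kullback--Leibler divergence between the two laws of the first $n$ rounds is at most $2n\Delta^2\mathcal B_f^2/\rmin^2$. By Pinsker's inequality,
\begin{equation}\label{eq:tv}
\text{the laws of $m_n$ under $\theta^+$ and $\theta^-$ are within $C\Delta\sqrt n$ in total variation.}
\end{equation}
Let $\chi(m)=\min_x[r(x)+\alpha(f(x)-m)^2]$. This function is continuous and vanishes exactly on $\mathcal L(\theta)$. The definition of $\bar R_T$ gives
\begin{equation}\label{eq:chi}
\bar R_T\ge T\chi(m_T).
\end{equation}

\step{2}{Consequences of small regret.}
Take $N=\lfloor e^n\rfloor$ and $\Delta=1/(n\sqrt{\Lambda(n)})$. By Lemma~\ref{lem:clock},
\begin{equation}\label{eq:scales}
n\Delta\to0,\qquad\Delta\Lambda(N)\to\infty,\qquad\sum_{t=n+1}^N\frac1{t\Lambda(t)}\le1 .
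\end{equation}
Suppose that for infinitely many $n$, some algorithm has expected realized regret at most $cT/\Lambda(T)$ on both instances for all $T\in[n,N]$. The algorithm may depend on $n$, and hence may know the variance. All limits below are along these $n$.

By \eqref{eq:noise}, $\E^\pm\bar R_T^\pm\le(c+o(1))T/\Lambda(T)$ on this window. Summation by parts, \eqref{eq:pair} and \eqref{eq:scales} give
\begin{equation}\label{eq:budget}
\E^\pm\sum_{t=n+1}^N\frac{e_t}t\le\E^\pm\Big[\frac{\bar R_N}N+\sum_{t=n+1}^N\frac{\bar R_t}{t^2}\Big]\le c+Cn\Delta+o(1)=c+o(1).
\end{equation}
Using \eqref{eq:pair} at $T=N$, and \eqref{eq:pair} with \eqref{eq:chi} at $T=n$, we also get
\begin{equation}\label{eq:ends}
\E^+(\lambda_+-m_N)_+\to0,\qquad\E^-(m_N-\lambda_-)_+\to0,\qquad\E^+\chi(m_n)\to0 .
\end{equation}

\step{3}{Every crossing pays the barrier.}
Define the bounded continuous functions
\[
\Psi_+(m)=\int_{[m,\infty)\cap(\lambda_-,\lambda_+)}\psi_+,\qquad\Psi_-(m)=\int_{(-\infty,m]\cap(\lambda_-,\lambda_+)}\psi_- .
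\]
Let $I$ be the set of $m\in(\lambda_-,\lambda_+)$ with $m_n<m<m_N$. For $m\in I$ let $t(m)$ be the first $t>n$ with $m_t\ge m$. For $t=t(m)$ we have $m\in(m_{t-1},m_t]$ and $f(x_t)-m_{t-1}=t(m_t-m_{t-1})>0$. The definition of $\psi_+$ gives
\[
e_t/t\ge(1-1/n)\,\psi_+(m_{t-1})\,(m_t-m_{t-1}).
\]
With $\eta=2\mathcal B_f/n$ we have $m-\eta\le m_{t-1}<m$. So \eqref{eq:mono} gives $\psi_+(m_{t-1})\ge\psi_+(m-\eta)-\alpha\eta$. Since all $e_t$ are nonnegative and $\psi_+$ is bounded on the relevant range,
\[
\sum_{t=n+1}^N\frac{e_t}t\ge\Big(1-\frac1n\Big)\int_I\big(\psi_+(m-\eta)-\alpha\eta\big)\,dm\ge\Psi_+(m_n)-C(\lambda_+-m_N)_+-\frac Cn .
\]
By symmetry, the same sum is at least $\Psi_-(m_n)-C(m_N-\lambda_-)_+-C/n$.

\step{4}{Combining the two instances.}
Step~3, \eqref{eq:budget}, \eqref{eq:ends} and \eqref{eq:tv} yield
\[
2c+o(1)\ge\E^+\Psi_+(m_n)+\E^-\Psi_-(m_n)\ge\E^+\big[\Psi_+(m_n)+\Psi_-(m_n)\big]-o(1).
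\]
By Lemma~\ref{lem:area}, $\Psi_++\Psi_-=\Phi(\theta)$ on $\mathcal L(\theta)$. By \eqref{eq:ends}, the distance from $m_n$ to $\mathcal L(\theta)$ tends to zero in probability. Thus $2c\ge\Phi(\theta)$, a contradiction.

The final formula of Theorem~\ref{thm:main} follows from (a) and (b). When $\Phi^*=0$, its lower bound follows from $\E\hat R_T\ge-C\sqrt T$. \qed

\subsection{Proof of Corollary~\ref{cor:universal}}

At a maximizer, $f=\mv(x^*)+\alpha\rho^2$. A constant variance therefore gives a single optimal level and $\Phi(\theta)=0$.

Now let $v$ be an admissible non-constant variance. Choose points $w_1,w_2$ with closed neighborhoods $N_1,N_2$ in $\X$ such that $\max_{N_1}v<\min_{N_2}v$. Take continuous functions $b_i:\X\to[0,1]$ that vanish off $N_i$ and have $b_i(w_i)=1$. By universality, there are $g_i$ in the RKHS with $\|g_i-b_i\|_\infty\le1/10$. For $s\in[0,1]$ let
\[
f_s=\eta\big((1-s)g_1+sg_2\big),\qquad\rho^2=v_0+\eta'(v-v_0).
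\]
Choose $\eta>0$ so that $\|f_s\|_\kappa\le\mathcal B_f$, and then $\eta'\in(0,1]$ so that $\alpha\eta'\|v-v_0\|_\infty\le\eta/10$.

The normalized objective $(\mv_s+\alpha v_0)/\eta$ is within $1/5$ of $(1-s)b_1+sb_2$. Its maximum is at least $3/10$, while it is at most $1/5$ off $N_1\cup N_2$. Its maximum over $N_1$ exceeds that over $N_2$ at $s=0$, and the order is reversed at $s=1$. For some $s$ the two are equal. All maximizers then lie in $N_1\cup N_2$, and each set contains one. The values of $\rho^2$ on the two sets are separated, so the optimal levels do not form an interval. Lemma~\ref{lem:area} gives $\Phi^*>0$. \qed

\subsection{Proof of Theorem~\ref{thm:conf}}

By Lemma~\ref{lem:area}, there are $\theta$ and $m^\circ\in(\lambda_-,\lambda_+)$ with $\chi(m^\circ)>0$. Use the instances $\theta^\pm$ of Appendix~\ref{sec:lower} with $\Delta=1/n$. Call $T\ge n$ a \emph{crossing time} if $|m_T-m^\circ|\le2\mathcal B_f/n$. After round $n$, the running mean cannot pass $m^\circ$ without a crossing time. By \eqref{eq:pair} and \eqref{eq:chi}, there is $c_1\in(0,1]$ such that, for large $n$,
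\begin{equation}\label{eq:cross}
\bar R_T^\pm\ge2c_1T\quad\text{at every crossing time }T .
\end{equation}

\step{1}{Time-uniform bounds.}
Let $F^\pm$ be the event that $\bar R_T^\pm\le g(T)+T^{0.9}$ for all $T\ge n$. By \eqref{eq:noise}, the probability in (a) under $\theta^\pm$ is at most $\PP^\pm(F^\pm)+o(1)$. For large $n$, \eqref{eq:cross} rules out crossing times on $F^\pm$. On $F^+$, \eqref{eq:pair} gives $\liminf_Tm_T\ge\lambda_+$, so $m_n>m^\circ$. Similarly, $m_n<m^\circ$ on $F^-$. By \eqref{eq:tv}, $\PP^+(F^+)+\PP^-(F^-)\le1+o(1)$. This proves (a).

\step{2}{The upper bound on $\nu(\delta)$.}
Suppose that $\nu\in(0,0.1)$ is attainable. By \eqref{eq:noise},
\begin{equation}\label{eq:fail}
\PP^\pm\big(\bar R_T^\pm\ge2T^{1-\nu}\big)\le\delta+o(1)\quad\text{uniformly over }T\ge n .
\end{equation}
By \eqref{eq:tv}, one of $\PP^+(m_n\le m^\circ)$ and $\PP^-(m_n\ge m^\circ)$ is at least $1/2-o(1)$. The cases are symmetric, so assume the first. Let $N=\lceil n^{2/\nu}\rceil$. If $\bar R_N^+<2N^{1-\nu}$, then \eqref{eq:pair} gives $m_N\ge\lambda_+-2/n>m^\circ$. Hence a crossing time $\tau\in[n,N]$ exists with probability at least $1/2-\delta-o(1)$.

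Since $\bar R_T^+$ is nondecreasing, \eqref{eq:cross} then gives $\bar R_T^+\ge2T^{1-\nu}$ for all $T\in[\tau,(c_1\tau)^{1/(1-\nu)}]\subset[n,N^2]$. Give horizon $T$ the weight $1/(T\ln T)$. The first interval has weight at least $\nu-o(1)$, and the second has weight $\ln(4/\nu)+o(1)$. Summing \eqref{eq:fail} with these weights yields
\[
(1/2-\delta)\,\nu\le\delta\ln(4/\nu).
\]
For small $\delta$ this excludes $\nu=0.09$, and hence every larger value. It then gives $\nu(\delta)\le(2+o(1))\delta\ln(1/\delta)$.

\step{3}{The lower bound on $\nu(\delta)$.}
Let $0<\nu<a/2$ and $L=\ln(a/(2\nu))$. Use the decision times given by $\ln\ln\tau_j=(j+\zeta)L$. In non-square rounds of $(\tau_j,\tau_{j+1}]$, play one maximizer of $\widehat\mv_{\tau_j}$.

The last decision time before $T$ satisfies $\tau_J\ge T^{2\nu/a}$. By \eqref{eq:commit} and Lemma~\ref{lem:est}, $\bar R_T\le C(T^{1-2\nu}+\tau_J+\sqrt T)$ with probability $1-o(1)$. This is $o(T^{1-\nu})$ unless $\tau_J>T^{1-\nu}/\ln T$. Since $\ln\ln T-\ln\ln\tau_J$ is uniform on $(0,L]$, that event has probability at most $-\ln(1-\nu)/L+o(1)$. By \eqref{eq:noise}, $\nu$ is attainable whenever $-\ln(1-\nu)/L<\delta$. For any fixed $\eta\in(0,1)$ and small $\delta$, this holds with $\nu=(1-\eta)\delta\ln(1/\delta)$. \qed

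\subsection{Proofs of Theorem~\ref{thm:connected} and Proposition~\ref{prop:free}}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Steps~1 and~2 analyze an algorithm that drifts between levels. Step~3 proves the lower bound.

\step{1}{A slowly moving target.}
Let $\mu_u=(\hat f_u(z_u^-)+\hat f_u(z_u^+))/2$, and define
\[
M(t)=\int_{t^-}^t\mu_u\,\omega'(u)\,du .
\]
By \eqref{eq:lag}, this is an average of the $\mu_u$, and $M'(t)=\omega'(t)(\mu_t-\mu_{t^-})$ almost everywhere. In a non-square round $t$, maximize $\widehat\mv_t$ over $\{x:|\hat f_t(x)-M(t)|\le2\epsilon_{t^-}\}$. Play any point if this set is empty or if $b\ln t<1$.

Let $t$ be large, put $\epsilon=\epsilon_{t^-}$, and assume $\mathcal E_{t^-}$. The set $f(\{r\le5\epsilon\})$ is an interval. Every $\mu_u$ with $u\ge t^-$ is within $\epsilon$ of it, and hence so is $M(t)$. The constraint set thus contains a point with $r\le5\epsilon$, which gives
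\[
r(x_t)\le7\epsilon,\qquad|f(x_t)-M(t)|\le3\epsilon .
\]
By \eqref{eq:plausible}, $z_t^\pm\in A_{t^-}$. So $\mu_t$ is within $2\epsilon$ of the interval spanned by $\hat f_{t^-}(A_{t^-})$, whose midpoint is $\mu_{t^-}$. By compactness of $\Theta$ and $\X$, this interval has length at most $G+o(1)$. Therefore $|M'(t)|\le(G/2+o(1))/(t\Lambda(t))$.

\step{2}{The regret at horizon $T$.}
Let $T_0=T/\ln^3T$. By \eqref{eq:lag}, $\mathcal E_{T_0^-}$ fails with probability at most $C\ln^{-4}T$. On this event, Step~1 applies throughout $[T_0,T]$. It gives $R_T\le CT/\ln^3T$, and for non-square rounds $t,t'\in[T_0,T]$,
\[
|f(x_t)-f(x_{t'})|\le\frac{G/2+o(1)}{\Lambda(T)}\,|\ln t-\ln t'|+\frac C{\ln^4T}.
\]
Now $D_T=\frac1{2T}\sum_{t,t'\le T}(f(x_t)-f(x_{t'}))^2$. Also $\frac1{2T^2}\sum_{t,t'\le T}(\ln t-\ln t')^2\to1$, the variance of a standard exponential variable. Hence
\[
\E\bar R_T\le\Big(\frac{\alpha G^2}4+o(1)\Big)\frac T{\Lambda(T)^2}+\frac{CT}{\ln^3T}.
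\]
The last term and the noise term in \eqref{eq:noise} are $o(T/\Lambda(T)^2)$ by Lemma~\ref{lem:clock}(iii).

\step{3}{The lower bound.}
Suppose that an algorithm has $\sup_\theta\E\hat R_T\le cT/\Lambda(T)^2$ for large $T$. By \eqref{eq:noise}, $c\ge0$. Fix any $\theta$ and use $\theta^\pm$, $N$ and $\Delta$ from Appendix~\ref{sec:lower}. Since $D_T^+=D_T$ and $D_T^-=(1-2\Delta)^2D_T$, we have $\E^\pm D_T\le(c/\alpha+o(1))T/\Lambda(T)^2$ for $T\ge n$.

Welford's identity reads $D_t-D_{t-1}=t(t-1)(m_t-m_{t-1})^2$. By the Cauchy--Schwarz inequality,
\[
(m_N-m_n)^2\le\sum_{t=n+1}^N\frac1{(t-1)\Lambda(t)}\cdot\sum_{t=n+1}^N(D_t-D_{t-1})\frac{\Lambda(t)}t .
\]
The first factor is at most $1+o(1)$. Since $\Lambda$ is nondecreasing, summation by parts bounds the second by $D_N\Lambda(N)/N+\sum_{t=n+1}^ND_t\Lambda(t)/t^2$. With \eqref{eq:scales} we obtain $\E^\pm(m_N-m_n)^2\le c/\alpha+o(1)$.

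By \eqref{eq:pair}, $\E^+m_N\ge\lambda_+-o(1)$ and $\E^-m_N\le\lambda_-+o(1)$. By \eqref{eq:tv}, $\E^+m_n-\E^-m_n\to0$. Thus $\lambda_+-\lambda_-\le2\sqrt{c/\alpha}$ for every $\theta$, which means $c\ge\alpha G^2/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
In the convex case,
\[
\mv(x^*)\ge\mv\Big(\frac{x+x^*}2\Big)\ge\frac{\mv(x)+\mv(x^*)}2+\frac\alpha4\big(\rho(x)-\rho(x^*)\big)^2 .
\]
So $\alpha(\rho(x)-\rho(x^*))^2\le2r(x)$, which is also true when $\rho$ is constant. Since $f(x)-f(x^*)=\alpha(\rho^2(x)-\rho^2(x^*))-r(x)$,
\[
(f(x)-f(x^*))^2\le16\alpha\rmax^2r(x)+2r(x)^2\le Cr(x).
\]
Summing over the queries gives $D_T\le CR_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

Here constants may depend on $U$ and $K$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical law of $k$ independent samples is within $\eta$ of their common law in Kolmogorov distance, except with probability $2e^{-2k\eta^2}$. Let $\bar P_T=\frac1T\sum_tP_{x_t}$. A union bound over arms and sample sizes gives $\E|U(\hat P_T)-U(\bar P_T)|\le C\sqrt{\ln T/T}$. We may therefore replace $\hat P_T$ by $\bar P_T$.

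\step{1}{Upper bounds.}
Play the arms cyclically in the square rounds. Let $k_t$ be the arm whose empirical law from these rounds has the largest value of $U$ at time $t$. With probability at least $1-Ct^{-3}$, this arm is suboptimal by at most $Ct^{-1/4}\sqrt{\ln t}$.

If $U$ is quasi-concave, play $k_t$ in every non-square round $t$. Removing the square rounds and the first $T^{4/5}$ rounds changes $U(\bar P_T)$ by $O(T^{-1/5})$. With probability $1-O(1/T)$, all remaining arms are suboptimal by $O(T^{-1/5}\sqrt{\ln T})$. By quasi-concavity, so is their mixture.

For general $U$, take the times $\tau_j$ of Algorithm~\ref{alg} with $a=1/5$, and play $k_{\tau_j}$ in the non-square rounds of $(\tau_j,\tau_{j+1}]$. Let $\tau_J$ be the last of these times before $T$. The law $\bar P_T$ is within $(\tau_J+\sqrt T)/T$ of the law of the current arm. That arm has expected suboptimality $O(\ln^{-4}T)$, because $\tau_J\ge T^-$. Finally, \eqref{eq:density} gives $\E\tau_J=\int_{T^-}^Tt\,\omega'(t)\,dt=O(T/\Lambda(T))$.

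\step{2}{A tie with a dip.}
Suppose that $U$ is not quasi-concave. Then there is a segment of laws $Q_p=(1-p)Q_0+pQ_1$ such that the Lipschitz function $u(p)=U(Q_p)$ has $u(p_0)<\min\{u(0),u(1)\}$ for some $p_0$. A Lipschitz function maps the set where its derivative is zero or undefined to a null set. Choose a value $u^*$ outside this null set with $u(p_0)<u^*<\min\{u(0),u(1)\}$. Let $p_1<p_0<p_2$ be the nearest points at which $u=u^*$. Then $u<u^*$ on $(p_1,p_2)$ and $u'(p_1)<0<u'(p_2)$.

Take $N$ and $\Delta$ as in \eqref{eq:scales}. Let arms 1 and 2 have laws $(Q_{p_1},Q_{p_2+\Delta})$ in instance $+$, and $(Q_{p_1-\Delta},Q_{p_2})$ in instance $-$. Any further arms copy arm 1. The two laws of the first $n$ rounds are within $n\Delta=o(1)$ in total variation.

\step{3}{The forced crossing.}
Let $w_T$ be the fraction of the first $T$ rounds spent on arm 2, and let $\gamma(w)=u^*-u(p_1+w(p_2-p_1))\ge0$. Suppose that the expected regret is at most $cT/\Lambda(T)$ on all instances for large $T$, where $c>0$. On both instances the average regret is at least $\gamma(w_T)-C\Delta$. By \eqref{eq:scales},
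\begin{equation}\label{eq:genbudget}
\E^\pm\sum_{T=n+1}^N\frac{\gamma(w_T)}T\le c+o(1).
\end{equation}
One of $\PP^+(w_n\le1/2)$ and $\PP^-(w_n\ge1/2)$ is at least $1/2-o(1)$. By symmetry, assume the first. On instance $+$, the average regret at time $N$ is
\[
u(p_2+\Delta)-u\big(p_1+w_N(p_2-p_1+\Delta)\big).
\]
Differentiability at $p_2$ shows that this is always at least $-o(\Delta)$, and that it is at least $(u'(p_2)-o(1))\Delta$ when $w_N\le3/4$. Its expectation is at most $C/\Lambda(N)=o(\Delta)$. Therefore $\PP^+(w_N\le3/4)\to0$.

With probability at least $1/2-o(1)$, the sequence $w_T$ thus crosses $[1/2,3/4]$ between rounds $n$ and $N$. Since $|w_T-w_{T-1}|\le1/T$, the horizons $T\in(n,N]$ at which it lies in this interval satisfy $\sum1/T\ge1/4-o(1)$. With \eqref{eq:genbudget} we conclude that $c\ge\frac18\min_{[1/4,3/4]}\gamma>0$. \qed

\end{document}
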